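# Polynomial Restarts and the Envelope of Krylov Convergence Bounds: A Sharp Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beattie, Embree, and Sorensen bound the gap between a Krylov subspace and a desired invariant subspace through polynomial approximation on a set that encloses the unwanted eigenvalues. Polynomial restarts can recover the rate belonging to one fixed set, whereas the full iteration obeys the envelope of the bounds over all sets. We determine how closely a restarted iteration can follow this envelope in exact arithmetic, when its shifts may depend arbitrarily on the matrix and starting vector but not on the stopping tolerance.

Four times the degree required by the envelope always suffices, and no smaller factor does. For random shifts the optimal factor, in expectation, is $e$. The lower bounds need only one perfectly conditioned desired eigenvalue and only the pseudospectral form of the envelope, and they allow restart dimensions up to a small fixed fraction of the matrix order. With any factor below four, the restarted iteration can be held, at some tolerance, to an arbitrarily small fraction of the predicted digits. Further examples show that ill-conditioning of the unwanted eigenvalues is essential, and that no finite factor suffices for the true convergence curve of an individual starting vector.

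**Key words.** Krylov subspaces, Arnoldi algorithm, polynomial restarts, containment gap, pseudospectra, online bidding

**AMS subject classification.** 15A60, 30E10, 65F15, 68W27

## 1. Introduction.

A restarted Krylov eigensolver saves storage by repeatedly applying a polynomial filter to its starting vector [16]. The roots of these filters, called shifts, accumulate: once applied, a shift is a root of every later aggregate filter. An iteration without restarts is under no such constraint, since it can use an unrelated polynomial at each step. This paper measures the cost of the constraint.

The question comes from the convergence theory of Beattie, Embree, and Sorensen [2], which builds on [1]. Their bounds combine an approximation problem on a set $\Omega_b$ containing the unwanted eigenvalues with a nonnormality constant $\kappa(\Omega_b)$. For a fixed Jordan region $\Omega_b$, they show that suitable shifts recover the asymptotic rate predicted for the full iteration. They also caution that the shifts commit the restarted method to one set, while the bound for the full iteration may be optimized over $\Omega_b$ at every step [2, sect. 3.4]. For nonnormal matrices this freedom matters, because different sets describe different phases of convergence [7, 10]. Can one sequence of shifts follow all of these phases?

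We show that the best possible guarantee loses a factor of exactly four. A doubling strategy reaches every tolerance with at most four times the degree that the optimized bound requires. Our main result is a family of matrices for which no shift sequence improves this constant, even one designed with full knowledge of the matrix and starting vector. Randomization lowers the constant to $e$, and this too is optimal. It is essential that one sequence serve all tolerances, as it does when the tolerance enters an algorithm only through its stopping test. For a single known tolerance, one could simply use the roots of the best polynomial.

Earlier negative results concern particular methods. Embree showed that exact shifts can annihilate the desired eigenvector [9]. Duintjer Tebbens and Meurant showed that Arnoldi's Ritz values can be prescribed [8], and Vecharynski and Langou prescribed the initial cycles of restarted GMRES [18]. These constructions leave open what better shifts might achieve. Lower bounds on matrix-vector complexity, such as those in [4], apply to full iterations as well, and so do not isolate the cost of restarting. The effect of an unknown stopping time has also been studied for gradient descent step sizes [17].

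The constants $4$ and $e$ are the known optimal ratios for *online bidding*; see Chrobak, Kenyon, Noga, and Young [5]. In that problem an unsuccessful bid is wasted entirely. One would not expect a filter to behave this way, since a polynomial that damps the unwanted components ought to help at later stages too. Our task is to build matrices for which it gives essentially no help, although pseudospectra predict the full iteration accurately.

Throughout, arithmetic is exact and $\|\cdot\|$ is the two-norm. We write $\mathcal P$ for the complex polynomials, $\mathcal P_d$ for those of degree at most $d$, and $\|p\|_K=\max_{z\in K}|p(z)|$.

## 2. Iteration Counts for Full and Restarted Krylov Subspaces.

We adopt the setting of [2]. Divide the eigenvalues of $\mathbf A$ into *good* and *bad* ones, with spectral projections $\mathbf P_g$ and $\mathbf P_b$. Let $\mathcal U_g$ and $\mathcal U_b$ be the smallest invariant subspaces containing $\mathbf P_g\mathbf v_1$ and $\mathbf P_b\mathbf v_1$, both assumed nonzero. Put $m=\dim\mathcal U_g$, let $\alpha_g$ be the minimal polynomial of $\mathbf A$ on $\mathcal U_g$, and let $\mathbf B$ be the restriction of $\mathbf A$ to $\mathcal U_b$. We use the notation

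$$
\mathcal K_\ell(\mathbf A,\mathbf v)=\{p(\mathbf A)\mathbf v:p\in\mathcal P_{\ell-1}\},\qquad
\delta(\mathcal U,\mathcal V)=\max_{\mathbf 0\ne\mathbf u\in\mathcal U}\min_{\mathbf v\in\mathcal V}\frac{\|\mathbf u-\mathbf v\|}{\|\mathbf u\|},
$$

$$
C_1=\max_{0\neq\psi\in\mathcal P_{m-1}}\frac{\|\psi(\mathbf A)\mathbf P_b\mathbf v_1\|}{\|\psi(\mathbf A)\mathbf P_g\mathbf v_1\|},\qquad
\mathcal Q_d=\{q\in\mathcal P_d:\alpha_g\text{ divides }1-q\}.
$$

The following estimate is implicit in [2, sect. 3].

**Lemma 2.1.** *If $q\in\mathcal Q_d$, then $\delta(\mathcal U_g,\mathcal K_m(\mathbf A,q(\mathbf A)\mathbf v_1))\le C_1\|q(\mathbf B)\|$.*

*Proof.* Each $\mathbf u\in\mathcal U_g$ equals $\psi(\mathbf A)\mathbf P_g\mathbf v_1$ for some $\psi\in\mathcal P_{m-1}$. Since $q(\mathbf A)$ is the identity on $\mathcal U_g$, we have $\psi(\mathbf A)q(\mathbf A)\mathbf v_1-\mathbf u=q(\mathbf B)\psi(\mathbf A)\mathbf P_b\mathbf v_1$. □

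### 2.1. The Envelope of Bounds.

The subspace in Lemma 2.1 lies in $\mathcal K_{d+m}(\mathbf A,\mathbf v_1)$. Hence the gap $\delta(\mathcal U_g,\mathcal K_{d+m}(\mathbf A,\mathbf v_1))$ is bounded by each of

$$
C_1\min_{q\in\mathcal Q_d}\|q(\mathbf B)\|,\qquad
C_1\kappa(\Omega_b)\min_{q\in\mathcal Q_d}\|q\|_{\Omega_b},\qquad
C_1\frac{\mathcal L(\partial\Lambda_\varepsilon)}{2\pi\varepsilon}\min_{q\in\mathcal Q_d}\|q\|_{\Lambda_\varepsilon}.
\tag{2.1}
$$

Here $\Omega_b$ is a compact set containing the spectrum of $\mathbf B$, and $\kappa(\Omega_b)$ is the best constant in $\|f(\mathbf B)\|\le\kappa\|f\|_{\Omega_b}$ for $f$ analytic on $\Omega_b$. The set $\Lambda_\varepsilon=\{z:\|(z\mathbf I-\mathbf B)^{-1}\|\ge1/\varepsilon\}$ is the $\varepsilon$-pseudospectrum, and $\mathcal L$ denotes length. Both sets must exclude the good eigenvalues. The first bound is an ideal approximation problem in the sense of [11]. The second is [2, Thm. 3.3], and the third is its pseudospectral form [2, (3.8)].

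For $t>0$, let $d_{\rm true}(t)$ be the least $d$ for which the gap is at most $t$. Let $d_{\rm id}(t)$, $d_{\rm set}(t)$, and $d_{\rm ps}(t)$ be the least degrees at which the respective bounds in (2.1) are at most $t$, for some choice of $\Omega_b$ or $\varepsilon$. Then

$$
d_{\rm true}(t)\le d_{\rm id}(t)\le d_{\rm set}(t)\le d_{\rm ps}(t).
\tag{2.2}
$$

### 2.2. Shift Sequences.

Fix a restart dimension $\ell>m$. For a *shift sequence* $\tau_1,\tau_2,\ldots\in\mathbb C$, put $\Phi_M(z)=\prod_{i\le M}(z-\tau_i)$ and

$$
M(t)=\min\{M\ge0:\delta(\mathcal U_g,\mathcal K_\ell(\mathbf A,\Phi_M(\mathbf A)\mathbf v_1))\le t\},
$$

with $\min\emptyset=\infty$. Under implicit restarting each shift costs one matrix-vector product, so $M(t)$ is the counterpart of the degrees in (2.2). Every adaptive rule, including exact shifts, produces a shift sequence. Since the gap refers to the best vectors in the subspace, lower bounds on $M(t)$ hold however the approximations are extracted.

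Our examples have the form $\mathbf A=0\oplus\mathbf B$ and $\mathbf v_1=1\oplus\mathbf w$, where $\mathbf B$ is nonsingular, $\mathbf w$ is cyclic for $\mathbf B$, and $0$ is the only good eigenvalue. In that case

$$
\tan\angle(\mathcal U_g,q(\mathbf A)\mathbf v_1)=\|q(\mathbf B)\mathbf w\|\qquad\text{whenever }q(0)=1.
\tag{2.3}
$$

## 3. The Cost of Polynomial Restarts.

We can now pose the question precisely.

> What is the smallest $c$ such that every pair $\mathbf A,\mathbf v_1$ admits a shift sequence with $M(t)\le c\,d_{\rm set}(t)$ for all $t$?

We prove the upper bound for $d_{\rm id}$ and the lower bound for $d_{\rm ps}$. By (2.2), the answer is then the same for all three bounds in (2.1).

### 3.1. An Upper Bound by Doubling.

The standard bidding strategies [5] carry over directly.

**Theorem 3.1.** *For every $\mathbf A$, $\mathbf v_1$, and $\ell>m$, some shift sequence satisfies $M(t)\le4\,d_{\rm id}(t)$ for all $t>0$. Some random shift sequence satisfies $\mathbb E\,M(t)\le e\,d_{\rm id}(t)$ for all $t>0$.*

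*Proof.* For $i\ge0$, let $q_i$ minimize $\|q(\mathbf B)\|$ over $\mathcal Q_{2^i}$. List the roots of $q_0,q_1,\ldots$ in turn. We have $\|q_i(\mathbf B)\|\le1$, since the constant $1$ competes in each minimization. Thus $q=q_0\cdots q_k$ is congruent to $1$ modulo $\alpha_g$ and satisfies $\|q(\mathbf B)\|\le\|q_k(\mathbf B)\|$.

Let $d=d_{\rm id}(t)$. If $d=0$, then $M(t)=0$. Otherwise take the least $k$ with $2^k\ge d$. Lemma 2.1 gives $M(t)\le2^{k+1}-1<4d$.

For the random sequence, replace $2^i$ by $\lfloor e^{i+U}\rfloor$, with $U$ uniform on $[0,1)$. If $k$ is least with $e^{k+U}\ge d$, then $k+U-\log d$ is uniform on $[0,1)$. Hence $M(t)\le e^{k+U}e/(e-1)$, and the right side has mean $ed$. □

### 3.2. A Matching Lower Bound.

**Theorem 3.2.** *Let $0<\theta<1/3$ and $0<\sigma\le1$. There are an integer $J$ and positive constants $c_0$, $C$, and $a_1<\cdots<a_J$ such that the following holds for every sufficiently large integer $N$.*

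*There is a matrix $\mathbf A=0\oplus\mathbf B$ of order between $N$ and $CN$, with simple eigenvalues and $\|\mathbf B\|,\|\mathbf B^{-1}\|\le C$, and a vector $\mathbf v_1=1\oplus\mathbf w$ with $\|\mathbf w\|=1$, having these properties for the good eigenvalue $0$ and the tolerances $t_j=e^{-a_jN}$:*

(a) *$jN<d_{\rm true}(t_j)\le d_{\rm ps}(t_j)\le(j+3\theta)N$ for $j=1,\ldots,J$.*

(b) *If $\ell\le c_0N$, every shift sequence has $M(t_j^\sigma)\ge(4-2\theta)jN$ for some $j$.*

(c) *If $\ell\le c_0N$, every random shift sequence has $\mathbb E\,M(t_j^\sigma)\ge(e-2\theta)jN$ for some $j$.*

Taking $\sigma=1$ and $\theta\to0$ shows that both constants in Theorem 3.1 are optimal. Small $\sigma$ shows that the threshold is abrupt. With four times the predicted degree one can obtain all the predicted digits at every tolerance. With $3.99$ times that degree one cannot guarantee one percent of them.

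## 4. Proof of the Lower Bound.

The matrix is built in $J$ levels. At level $j$, nonnormality makes the spectrum appear, to polynomials of degree up to $jN$, to fill a region that almost reaches the origin. A small group of extra eigenvalues then almost encloses the origin. A polynomial of such degree that equals $1$ at the origin and is not large on this configuration must have nearly constant modulus there, on an exponential scale. We will show that it therefore gives no help toward passing level $j$.

We write $X\lesssim Y$ if, for every $h>0$, the inequality $X\le e^{hN}Y$ holds for all large $N$, uniformly in the polynomials involved.

### 4.1. Three Lemmas on Polynomials.

Call $K\subset\mathbb C\setminus\{0\}$ *admissible* if it is compact and connected, has more than one point, and has connected complement. Let $\mathcal G$ map its exterior conformally onto the exterior of the unit disk, fixing $\infty$. The Green function $g_K$ equals $\log|\mathcal G|$ off $K$ and $0$ on $K$; it decreases when $K$ grows. For $s>0$, the set $K^s=\{g_K\le s\}$ is bounded by an analytic Jordan curve and has Green function $\max(g_K-s,0)$.

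We use the following classical facts [14, Chap. 5]. The Bernstein–Walsh inequality states that

$$
|p(z)|\le e^{d\,g_K(z)}\|p\|_K\qquad(p\in\mathcal P_d).
\tag{4.1}
$$

If $S$ is a set of $\nu$ Fekete points of $K$ and $\omega_\nu(z)=\prod_{\zeta\in S}(z-\zeta)$, then

$$
\|\omega_\nu\|_K^{1/\nu}\to\operatorname{cap}K,\qquad
|\omega_\nu(z)|^{1/\nu}\to e^{g_K(z)}\operatorname{cap}K,
\tag{4.2}
$$

the latter locally uniformly off $K$. The Lagrange basis polynomials for $S$ are bounded by $1$ on $K$, so

$$
\|p\|_K\le\nu\|p\|_S\qquad(p\in\mathcal P_{\nu-1}).
\tag{4.3}
$$

Finally,

$$
g_K(z)^2\le\operatorname{dist}(z,K)/\operatorname{cap}K.
\tag{4.4}
$$

Indeed, for $a\in K$, Koebe's growth theorem applied to $u\mapsto\operatorname{cap}K/(\mathcal G^{-1}(1/u)-a)$ gives $|z-a|\ge4\operatorname{cap}(K)\sinh^2(g_K(z)/2)$.

We specify matrices through seminorms. A *model* is a seminorm $\mathcal N$ on $\mathcal P$, induced by a positive semidefinite Hermitian form, whose kernel consists of the polynomials vanishing on a nonempty finite set. Multiplication by $z$ on $\mathcal P/\ker\mathcal N$, written in an orthonormal basis, is a matrix with simple eigenvalues at the points of that set. Let $\|f\|_{\mathcal N}$ be the operator norm of multiplication by $f$. We call $K$ *spectral* for $\mathcal N$ if $\|f\|_{\mathcal N}\le\|f\|_K$ for all $f\in\mathcal P$.

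The first lemma enlarges the apparent spectrum without moving any eigenvalue. Its infimum is a quadratic version of Peetre's $K$-functional [3]; Holbrook used a related renorming for similarity problems [12].

**Lemma 4.1.** *Fix an admissible $K$ and $0<s<g_K(0)$. For each $N$, let $N\le d=O(N)$ be an integer, and let $\mathcal N$ be a model such that*

$$
K\text{ is spectral for }\mathcal N,\qquad \mathcal N(1)\lesssim1,\qquad \|p\|_K\lesssim\mathcal N(p)\quad(p\in\mathcal P_d).
\tag{4.5}
$$

*Write $|a|_s^2=\int_{\partial K^s}|a|^2\,|dz|$ and define*

$$
\mathcal N^s(p)^2=\inf_{a\in\mathcal P}\left\{|a|_s^2+e^{2ds}\mathcal N(p-a)^2\right\}.
$$

(i) *$\mathcal N^s$ is a model for which $K^s$ is spectral, $\mathcal N^s(1)\lesssim1$, and $\mathcal N\lesssim\mathcal N^s\le e^{ds}\mathcal N$.*

(ii) *For each fixed $s'\in(0,s]$,*

$$
\Big(\min_{K^{s'}}|W|\Big)\|p\|_{K^{s'}}\lesssim\mathcal N^s(Wp)\qquad(W\in\mathcal P,\ p\in\mathcal P_d).
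$$

*Proof.* The infimum is a squared distance to a subspace in a semi-inner product space, so it comes from a Hermitian form. Cauchy's formula gives $\mathcal N(a)\le\mathcal N(1)\|a\|_K\lesssim|a|_s$, and the triangle inequality then gives $\mathcal N\lesssim\mathcal N^s$. The choices $a=0$ and $a=p=1$ give the other two inequalities in (i). In particular, the kernel is unchanged. Replacing $(p,a)$ by $(fp,fa)$ shows that $K^s$ is spectral.

For (ii), first let $W=1$ and $s'=s$. Given $a\in\mathcal P$, put $X=|a|_s+e^{ds}\mathcal N(p-a)$. Let $a_0\in\mathcal P_d$ interpolate $a$ at $d+1$ Fekete points of $K$, with node polynomial $\omega$. Hermite's formulas are

$$
a(z)-a_0(z)=\frac1{2\pi i}\int_{\partial K^s}\frac{\omega(z)}{\omega(\zeta)}\frac{a(\zeta)}{\zeta-z}\,d\zeta\qquad(z\in K),
$$

$$
a_0(z)=\frac1{2\pi i}\int_{\partial K^s}\frac{\omega(\zeta)-\omega(z)}{\omega(\zeta)}\frac{a(\zeta)}{\zeta-z}\,d\zeta\qquad(z\in\mathbb C).
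$$

By (4.2), the first gives $\|a-a_0\|_K\lesssim e^{-ds}|a|_s$. The second, evaluated on $\partial K^{s+h}$, gives $\|a_0\|_{K^s}\lesssim e^{dh}|a|_s$ for every fixed $h>0$. Thus $\|a_0\|_{K^s}\lesssim X$. Moreover, by (4.5),

$$
\|p-a_0\|_K\lesssim\mathcal N(p-a)+\mathcal N(a-a_0)\lesssim e^{-ds}X,
$$

so $\|p-a_0\|_{K^s}\lesssim X$ by (4.1). Adding and minimizing over $a$ yields $\|p\|_{K^s}\lesssim\mathcal N^s(p)$.

In the general case we may assume that $W$ has no zero in $K^{s'}$. By Runge's theorem, $1/W$ is a uniform limit of polynomials there. Since $K^{s'}$ is spectral for $\mathcal N^{s'}$, the case just proved gives

$$
\|p\|_{K^{s'}}\lesssim\mathcal N^{s'}(p)\le\|1/W\|_{K^{s'}}\,\mathcal N^{s'}(Wp).
$$

Finally $\mathcal N^{s'}\lesssim\mathcal N^s$, because $|a|_{s'}\lesssim|a|_s$. □

The second lemma nearly encloses the origin, using an addition that carries very few Fekete points.

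**Lemma 4.2.** *Let $K$ be admissible, $\gamma=g_K(0)$, $R\ge1$, and $\eta>0$. There are $s\in(0,\gamma)$ with $\gamma-s<\eta$ and a Jordan domain $G\supset\{g_K<s\}\cup\{0\}$ such that, for every $\beta>0$, some admissible $K'\supset K^s$ has the following properties.*

(i) *$g_{K'}\le\beta$ on $G$.*

(ii) *For all large $\nu$, the points outside $K^s$ among any $\nu$ Fekete points of $K'$ form a subset $S$ of the unit disk. The polynomial $\chi(z)=\prod_{\zeta\in S}(1-z/\zeta)$ satisfies $\deg\chi\le\eta\nu$ and $|\chi(z)|\le e^{\eta\nu}$ for $|z|\le R$.*

*Proof.* Outside $K$ use the coordinates $x+iy=\log\mathcal G(z)$, with $y$ taken modulo $2\pi$ and $\mathcal G$ rotated so that the origin has coordinates $(\gamma,0)$. For small $r>0$, set $s=\gamma-r$ and

$$
D=\{|x-\gamma|\le r,\ |y|\le r\}.
$$

This square meets $K^s$ along one side. Let $G$ be the interior of $K^s\cup D$. For $0<h<r$, cut a channel to the origin:

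$$
K'=(K^s\cup D)\setminus\{x>\gamma-h,\ |y|<h\}.
$$

The set $K'$ is admissible, and every point of $G$ is within distance $O(h)$ of it. Thus (4.4) gives (i) for small $h$.

There are constants $c,c'$, depending only on $K$, such that for small $r$ we have $D\subset\{|z|\le cr\}$ and

$$
g_{K'}(z)\le\max(g_K(z)-s,0)\le c'r\qquad\text{on }|z|=\rho:=ecr.
$$

Take $r$ so small that $\rho\le1$. By (4.2), the Fekete polynomial of $K'$ satisfies $|\omega_\nu(0)|\ge\|\omega_\nu\|_{K'}$ for large $\nu$. Jensen's formula and (4.1) then give

$$
\sum_{\zeta\in S}\log(\rho/|\zeta|)\le c'r\nu.
$$

Since $S\subset D$, each term is at least $1$, so $\deg\chi\le c'r\nu$. For $|z|\le R$,

$$
\log|\chi(z)|\le\sum_{\zeta\in S}\log(2R/|\zeta|)\le c'r\nu\,\big(1+\log(2R/\rho)\big).
$$

A sufficiently small $r<\eta$, chosen independently of $h$, gives (ii). □

The third lemma is a standard consequence of Harnack's inequality.

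**Lemma 4.3.** *Let $G$ be a Jordan domain containing $0$, and let $F\subset G$ be compact. There is $H\ge1$ such that every polynomial $Q$ with $Q(0)=1$ and $\sup_G|Q|\le e^x$ has a polynomial factorization $Q=ZW$ with*

$$
Z(0)=W(0)=1,\qquad\deg Z\le Hx,\qquad e^{-Hx}\le|W|\le e^{Hx}\ \text{ on }F.
$$

*Proof.* Map $G$ conformally onto the unit disk by $\varphi$, with $\varphi(0)=0$. Choose $\rho<1$ with $F\subset G'=\{|\varphi|<\rho\}$. Let $\zeta_1,\ldots,\zeta_k$ be the zeros of $Q$ in $G'$, with multiplicity, and set

$$
b_\zeta=\frac{\varphi-\varphi(\zeta)}{1-\overline{\varphi(\zeta)}\varphi},\qquad f=\frac{Q}{b_{\zeta_1}\cdots b_{\zeta_k}}.
$$

The maximum principle gives $|f|\le e^x$, while $|f(0)|\ge\rho^{-k}$. Hence $k=O(x)$. The function $x-\log|f|$ is nonnegative and harmonic on $G'$ and is at most $x$ at $0$. Harnack's inequality gives $\log|f|=O(x)$ on $F\cup\{0\}$.

The modulus of $u_\zeta(z)=b_\zeta(z)/(z-\zeta)$ is bounded above and away from zero for $z,\zeta\in\overline{G'}$. It therefore suffices to take

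$$
Z(z)=\prod_i(1-z/\zeta_i),\qquad W(z)=\frac{Q(z)}{Z(z)}=\frac{f(z)}{f(0)}\prod_i\frac{u_{\zeta_i}(z)}{u_{\zeta_i}(0)}.\qquad\square
$$

### 4.2. Construction of the Matrices.

Fix $\theta$, $\sigma$, and an integer $J$, to be specified in section 4.5. Put $T=J^2+1$.

We first choose sets and constants that do not depend on $N$. Start with $K_J=\{|z-1|\le1/2\}$ and $\xi_{J+1}=1$. For $j=J,\ldots,1$, given $K_j$, write $g_j=g_{K_j}$ and set

$$
\gamma_j=g_j(0),\quad V_j=\frac{\sigma\theta\gamma_j}{6},\quad k_j=\Big\lceil\frac{2T}{V_j}\Big\rceil,\quad
\eta_j=\frac{V_j}{4JTk_j},\quad R_j=1+\max_{K_j}|z|.
$$

Then make three choices, in this order.

1. Apply Lemma 4.2 to $K_j,R_j,\eta_j$ to obtain $s_j$ and $G_j$. Put $L_j=K_j^{s_j}$.
2. Choose $s_j'\in(0,s_j)$ with $\gamma_j-s_j'<\eta_j$, and put $F_j=K_j^{s_j'}\subset G_j$. With $H_j$ the constant of Lemma 4.3 for $G_j$ and $F_j$, set $\xi_j=\min(V_j,\xi_{j+1})/(4H_j)$.
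3. Let $K_{j-1}$ be the set $K'$ of Lemma 4.2 for $\beta=\xi_j/(4T)$.

We have $K_j\subset F_j\subset L_j\subset K_{j-1}$ and $\gamma_j\le\log2$. Since $0\in G_j$, we also have $\gamma_{j-1}\le V_j/(16T)\le\gamma_j/2$. Consequently $V_j$ and $\xi_j$ increase with $j$, while $k_j$ and $R_j$ are nonincreasing, and

$$
V_j\le\theta,\qquad T\sum_{i<j}\gamma_i\le V_j/8.
\tag{4.6}
$$

Now let $N$ be large, $\nu=TN+1$, and $d_j=\lfloor(j+\theta)N\rfloor$. Let $S_{J+1}$ be a set of $\nu$ Fekete points of $K_J$. For $j\le J$, take $\nu$ Fekete points of $K_{j-1}$ and let $S_j$ consist of those outside $L_j$. Let $\chi_j$ be the associated polynomial of Lemma 4.2. By (4.3),

$$
\|p\|_{K_{j-1}}\le\nu\,\|p\|_{L_j\cup S_j}\qquad(p\in\mathcal P_{TN}).
\tag{4.7}
$$

Define models recursively by

$$
\mathcal N_J(p)^2=\sum_{\zeta\in S_{J+1}}|p(\zeta)|^2,\qquad
\widehat{\mathcal N}_j=\mathcal N_j^{s_j},\qquad
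\mathcal N_{j-1}(p)^2=\widehat{\mathcal N}_j(p)^2+\sum_{\zeta\in S_j}|p(\zeta)|^2,
$$

where Lemma 4.1 is applied with $K=K_j$ and $d=d_j$. Hypothesis (4.5) holds for $j=J$ by (4.3). It passes from $j$ to $j-1$ by Lemma 4.1, (4.7), and $d_{j-1}\le d_j$.

Let $\mathbf B$ represent multiplication by $z$ in the model $\mathcal N_0$, and let $\mathbf w$ represent the constant $1/\mathcal N_0(1)$. This is a cyclic unit vector, so $C_1=1$. The eigenvalues of $\mathbf B$ are simple and form the set $S_1\cup\cdots\cup S_{J+1}$, whose size is between $\nu$ and $(J+1)\nu$. Since $K_0$ is spectral, Runge's theorem gives

$$
\|\mathbf B\|,\ \|\mathbf B^{-1}\|\le C_0:=\max(\|z\|_{K_0},\|1/z\|_{K_0}).
$$

Finally, the chain $\widehat{\mathcal N}_j\le\mathcal N_{j-1}\lesssim\widehat{\mathcal N}_{j-1}\le\cdots$ and the bound $\mathcal N_0(1)\lesssim1$ show that, for all $p\in\mathcal P$ and $1\le j\le J$,

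$$
\widehat{\mathcal N}_j(p)\lesssim\|p(\mathbf B)\mathbf w\|,\qquad \|p\|_{S_j}\lesssim\|p(\mathbf B)\mathbf w\|.
\tag{4.8}
$$

We set $a_j=\theta\gamma_j/3$, so that $t_j^\sigma=e^{-2V_jN}$.

### 4.3. Convergence with No Restarts.

**Lemma 4.4.** *For large $N$, $d_{\rm ps}(t_j)\le(j+3\theta)N$ for $j=1,\ldots,J$.*

*Proof.* The definitions and Lemma 4.1(i) give

$$
\|f\|_{\mathcal N_{i-1}}\le\max\big(\|f\|_{\widehat{\mathcal N}_i},\|f\|_{S_i}\big),\qquad
\|f\|_{\widehat{\mathcal N}_i}\lesssim e^{d_i\gamma_i}\|f\|_{\mathcal N_i}.
$$

Apply these for $i=1,\ldots,j$, and use $\|f\|_{\mathcal N_j}\le\|f\|_{K_j}$ and (4.6). For large $N$ and every polynomial $f$ we obtain

$$
\|f(\mathbf B)\|\le\kappa\|f\|_\Omega,\qquad \kappa=e^{d_j\gamma_j+V_jN},\qquad \Omega=K_j\cup S_1\cup\cdots\cup S_j.
$$

The set $\Omega$ contains the spectrum and has connected complement. By Runge's theorem, $\|(z\mathbf I-\mathbf B)^{-1}\|\le\kappa/\operatorname{dist}(z,\Omega)$. Put $h=e^{-V_jN}$ and $\varepsilon=h/\kappa$. Then $\Lambda_\varepsilon$ lies within distance $h$ of $\Omega\subset K_0$, and so omits the origin for large $N$.

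The boundary of $\Lambda_\varepsilon$ lies on the algebraic curve $\det\big((z\mathbf I-\mathbf B)^*(z\mathbf I-\mathbf B)-\varepsilon^2\mathbf I\big)=0$. This curve has degree $O(N)$ and lies in a fixed disk, so Crofton's formula gives $\mathcal L(\partial\Lambda_\varepsilon)=O(N)$.

Let $\omega$ be a Fekete polynomial for $K_j$ of degree $d=\lfloor(j+2\theta)N\rfloor\le TN$, and define

$$
q(z)=\frac{\omega(z)}{\omega(0)}\,\big(\chi_1(z)\cdots\chi_j(z)\big)^{k_j}.
$$

For $i\le j$ we have $k_j\eta_i\nu\le V_jN/(2J)$. Hence the second factor has degree at most $\theta N$ and modulus at most $e^{V_jN/2}$ on $|z|\le R_j$. In particular, $q(0)=1$ and $\deg q\le(j+3\theta)N$. By (4.1) and (4.2), the first factor satisfies

$$
|\omega(z)/\omega(0)|\lesssim e^{d(g_j(z)-\gamma_j)}\qquad\text{uniformly in }z.
$$

If $z$ is within $h$ of $K_j$, then $g_j(z)=O(\sqrt h)$ by (4.4). If instead $z$ is within $h$ of some $\zeta\in S_i$ with $i\le j$, then $|z|\le2\le R_j$ and $g_j(z)\le g_J(z)\le\log6<2$. In this case Schwarz's lemma on the disk of radius $1$ about $\zeta$ gives $|\chi_i(z)|\le he^{\eta_i\nu}$. The resulting factor $h^{k_j}\le e^{-2TN}$ offsets $e^{dg_j(z)}$.

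Thus $\|q\|_{\Lambda_\varepsilon}\lesssim e^{-d\gamma_j+V_jN/2}$, and

$$
\frac{\mathcal L(\partial\Lambda_\varepsilon)}{2\pi\varepsilon}\|q\|_{\Lambda_\varepsilon}
\lesssim e^{(d_j-d)\gamma_j+5V_jN/2}\lesssim e^{-\theta\gamma_jN/2}.
\tag{4.9}
$$

The left side is therefore below $t_j=e^{-\theta\gamma_jN/3}$ for large $N$. □

### 4.4. Why Earlier Filters Do Not Help.

Call a polynomial $Q$ *$j$-inert* if $Q(0)=1$ and $|Q|\le e^{\xi_jN}$ on $G_j$. The constant $1$ is $j$-inert for every $j$. The next lemma says that an inert factor does not lower the cost of passing a level, and that the product is inert for each level not yet paid for.

**Lemma 4.5.** *Let $N$ be large and let $Q$ be $j$-inert. Suppose that $Q'=QP$, where $P\in\mathcal P$ and*

$$
P(0)=1,\qquad\deg Q'\le TN,\qquad\|Q'(\mathbf B)\mathbf w\|\le e^{-V_jN}.
$$

*Then $\deg P>jN$. Moreover, $Q'$ is $i$-inert for every $i\le J$ such that $\deg P\le iN$.*

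*Proof.* Lemma 4.3 gives $Q=ZW$ with $\deg Z\le H_j\xi_jN\le\theta N$ and

$$
\big|\log|W|\big|\le\tfrac14\min(V_j,\xi_{j+1})N\qquad\text{on }F_j.
\tag{4.10}
$$

Suppose that $\deg P\le jN$. Then $ZP\in\mathcal P_{d_j}$ and $(ZP)(0)=1$, so (4.1) gives

$$
\|ZP\|_{F_j}\ge e^{-d_j(\gamma_j-s_j')}\ge e^{-T\eta_jN}\ge e^{-V_jN/4}.
$$

Lemma 4.1(ii) with $s'=s_j'$, together with (4.8) and (4.10), yields

$$
e^{-V_jN/2}\lesssim\widehat{\mathcal N}_j(Q')\lesssim e^{-V_jN},
$$

which is impossible for large $N$.

Now suppose that $\deg P\le iN$. Then $i>j$, so $L_i\subset K_j\subset F_j$ and $\xi_{j+1}\le\xi_i$. Since $ZP\in\mathcal P_{d_i}$, Lemma 4.1(ii) at level $i$ with $s'=s_i$ gives

$$
\|Q'\|_{L_i}\le\|W\|_{L_i}\|ZP\|_{L_i}
\lesssim\frac{\max_{L_i}|W|}{\min_{L_i}|W|}\,\widehat{\mathcal N}_i(Q')\lesssim e^{\xi_iN/2}.
$$

Also $\|Q'\|_{S_i}\lesssim1$ by (4.8). Hence $\|Q'\|_{K_{i-1}}\lesssim e^{\xi_iN/2}$ by (4.7). On $G_i$ we have $g_{K_{i-1}}\le\xi_i/(4T)$, so (4.1) gives $\sup_{G_i}|Q'|\lesssim e^{3\xi_iN/4}$. Thus $Q'$ is $i$-inert for large $N$. □

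A *bid sequence* consists of integers $0=b_0<b_1<\cdots<b_r=J$. Its cost for a target $j$ is

$$
\operatorname{cost}(j)=b_1+\cdots+b_k,\qquad\text{where }b_{k-1}<j\le b_k.
$$

**Lemma 4.6.** *Let $c_0=V_1/(2J\log(1+2C_0^2))$. For large $N$ and $\ell\le c_0N$, every shift sequence determines a bid sequence such that*

$$
M(t_j^\sigma)\ge(\operatorname{cost}(j)-\theta)N,\qquad j=1,\ldots,J.
$$

*Proof.* Put $M_j=M(t_j^\sigma)$, so that $M_1\le\cdots\le M_J$. If $M_j$ is finite, then $\Phi_{M_j}(0)\ne0$, and we rescale so that $\Phi_{M_j}(0)=1$. By (2.3), some $\phi_j\in\mathcal P_{\ell-1}$ with $\phi_j(0)=1$ satisfies

$$
\|\phi_j(\mathbf B)\Phi_{M_j}(\mathbf B)\mathbf w\|\le2e^{-2V_jN}.
$$

For $0<|\zeta|\le1/(2C_0)$, the matrix $(\mathbf I-\mathbf B/\zeta)^{-1}=-\zeta\mathbf B^{-1}(\mathbf I-\zeta\mathbf B^{-1})^{-1}$ has norm at most $1$. We may therefore delete all such roots from $\phi_j$, after which $\|\phi_j(\mathbf B)\|\le(1+2C_0^2)^\ell$.

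The polynomials $Q_j=\phi_1\cdots\phi_j\Phi_{M_j}$ divide one another in order. By the choice of $c_0$, they satisfy

$$
Q_j(0)=1,\qquad\|Q_j(\mathbf B)\mathbf w\|\le e^{-V_jN},\qquad\deg Q_j\le M_j+\theta N.
$$

Set $j_0=0$, $Q_0=1$, and $j_k=b_{k-1}+1$ for $k\ge1$. Suppose inductively that $Q_{j_{k-1}}$ is $j_k$-inert and has degree at least $(b_1+\cdots+b_{k-1})N$. This holds for $k=1$.

If $M_{j_k}=\infty$ or $\deg Q_{j_k}>TN$, set $b_k=J$ and stop. Otherwise, Lemma 4.5 shows that $P=Q_{j_k}/Q_{j_{k-1}}$ has degree greater than $j_kN$. Let $b_k$ be the largest integer not exceeding $J$ with $b_kN<\deg P$. Then $b_k\ge j_k>b_{k-1}$ and $\deg Q_{j_k}\ge(b_1+\cdots+b_k)N$. If $b_k=J$, stop. If not, then $\deg P\le j_{k+1}N$, so $Q_{j_k}$ is $j_{k+1}$-inert and the induction continues.

Every cost is at most $J^2<T$. Hence in all cases $b_{k-1}<j\le b_k$ implies $M_j\ge M_{j_k}\ge(b_1+\cdots+b_k-\theta)N$. □

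### 4.5. Establishing the Constants.

It remains to apply the known lower bounds for online bidding [5]. We include a proof of the finite form needed here. Define probabilities $\pi_j=1/(j(j+1))$ for $j<J$ and $\pi_J=1/J$.

**Lemma 4.7.** *If $J$ is large enough in terms of $\theta$, every bid sequence satisfies*

$$
\max_j\frac{\operatorname{cost}(j)}{j}\ge4-\theta,\qquad
\sum_j\pi_j\operatorname{cost}(j)\ge(e-\theta)\sum_j\pi_j\,j.
$$

*Proof.* Suppose that $\operatorname{cost}(j)\le cj$ for all $j$, where $c=4-\theta$. Put $y_k=b_1+\cdots+b_k-c$, which is positive for $k\ge3$. The target $b_k+1$ gives $y_{k+1}\le c(y_k-y_{k-1})$. For $k\ge4$, the ratios $\rho_k=y_k/y_{k-1}>1$ therefore obey

$$
\rho_{k+1}\le c(1-1/\rho_k)\le\min\{c,(c/4)\rho_k\}.
$$

This bounds the number of bids in terms of $\theta$. Since $b_{k+1}\le4(b_k+1)$, it also bounds $J$.

For the second claim, note that $\sum_{j\ge i}\pi_j=1/i$, so $\sum_j\pi_jj\le1+\log J$. Applying $x\ge e\log x$ to $x=(b_k+1)/(b_{k-1}+1)$ gives

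$$
\sum_j\pi_j\operatorname{cost}(j)=\sum_k\frac{b_k}{b_{k-1}+1}
\ge e\sum_k\int_{b_{k-1}+1}^{b_k+1}\Big(1-\frac1u\Big)\frac{du}{u}\ge e(\log J-1).\qquad\square
$$

*Proof of Theorem 3.2.* Choose $J$ by Lemma 4.7 and use the matrices of section 4.2. Lemma 4.4 gives the upper bound in (a). If $d_{\rm true}(t_j)\le jN$, then (2.3) provides $P\in\mathcal P_{jN}$ with $P(0)=1$ and $\|P(\mathbf B)\mathbf w\|\le2t_j\le e^{-V_jN}$. This contradicts Lemma 4.5 with $Q=1$.

Lemmas 4.6 and 4.7 give (b). They also show that every shift sequence satisfies

$$
\sum_j\pi_jM(t_j^\sigma)\ge(e-2\theta)N\sum_j\pi_j\,j.
$$

Taking expectations proves (c). □

## 5. Examples.

We now examine the roles of the starting vector, of nonnormality, and of the benchmark (2.1).

### 5.1. Random Starting Vectors.

The lower bound does not depend on a specially chosen vector. Let the matrix $\mathbf B$ of Theorem 3.2 have order $n$, and let $\mathbf A$ be the direct sum of $0$ and $2n$ copies of $\mathbf B$. Give $\mathbf v_1$ independent real standard normal entries. Call its first entry $x$, and arrange the others as an $n\times2n$ matrix $\mathbf X$.

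The least singular value of $\mathbf X/\sqrt n$ tends to $\sqrt2-1$ in probability [15]. Thus, with probability tending to $1$, the least singular value of $\mathbf X$ exceeds $|x|$, and $C_1=\|\mathbf X\|_F/|x|\le N^2$.

On this event the tangent in (2.3) becomes $\|q(\mathbf B)\mathbf X\|_F/|x|\ge\|q(\mathbf B)\mathbf w\|$, so all the lower bounds persist. The restriction of $\mathbf A$ to $\mathcal U_b$ has order $n$, and its pseudospectra lie inside those of $\mathbf B$. Hence (4.9) still holds, with enough slack to absorb $C_1$. Conclusions (a)–(c) therefore hold with probability tending to $1$, even for shifts chosen after $\mathbf v_1$ is drawn.

### 5.2. Well-Conditioned Eigenvectors.

For normal matrices with one good eigenvalue, a single shift sequence follows even the true convergence curve, up to an algebraic factor in the gap. This follows from the volume sampling identity for least squares [6] and a theorem of Lyons [13].

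**Proposition 5.1.** *In the setting of (2.3), let $\mathbf B=\mathbf X\mathbf D\mathbf X^{-1}$ with $\mathbf D$ diagonal. Some shift sequence satisfies, for all $d\ge0$,*

$$
\delta(\mathcal U_g,\mathcal K_1(\mathbf A,\Phi_d(\mathbf A)\mathbf v_1))\le\|\mathbf X\|\|\mathbf X^{-1}\|(d+2)^{3/2}\,\delta(\mathcal U_g,\mathcal K_{d+1}(\mathbf A,\mathbf v_1)).
$$

*Proof.* Let $z_1,\ldots,z_n$ be the diagonal entries of $\mathbf D$. Put $\mathbf y=\mathbf X^{-1}\mathbf w$, $\mathbf Y_d=[\mathbf D\mathbf y\ \cdots\ \mathbf D^d\mathbf y]$, and $\mathbf Z_d=[\mathbf y\ \ \mathbf Y_d]$. For $d<n$,

$$
E_d:=\min_{q\in\mathcal Q_d}\|q(\mathbf D)\mathbf y\|^2=\frac{\det\mathbf Z_d^*\mathbf Z_d}{\det\mathbf Y_d^*\mathbf Y_d}>0.
$$

Draw a set $I_d$ of $d$ row indices with probability proportional to $|\det\mathbf Y_d[I_d]|^2$, and write $q_I=\prod_{k\in I}(1-z/z_k)$. Vandermonde's formula gives $|\det\mathbf Z_d[I\cup\{i\}]|=|y_iq_I(z_i)\det\mathbf Y_d[I]|$ for $i\notin I$. The Cauchy–Binet formula then yields $\mathbb E\|q_{I_d}(\mathbf D)\mathbf y\|^2=(d+1)E_d$.

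The law of $I_d$ is the determinantal measure of the range of $\mathbf Y_d$. Determinantal measures of nested subspaces can be coupled so that their samples are nested [13, sect. 6]. We may thus assume $I_0\subset I_1\subset\cdots\subset I_n$. Since

$$
\mathbb E\sum_{d<n}\frac{\|q_{I_d}(\mathbf D)\mathbf y\|^2}{(d+1)^2(d+2)E_d}<1,
$$

some realization has $\|q_{I_d}(\mathbf D)\mathbf y\|^2\le(d+2)^3E_d$ for all $d<n$. Order the eigenvalues accordingly and use them as shifts. By (2.3), the claimed inequality holds for tangents, and hence for sines. Both sides vanish once $d\ge n$. □

### 5.3. The True Convergence Curve.

In general, Theorem 3.1 fails with $d_{\rm true}$ in place of $d_{\rm id}$, whatever the constant. Two tolerances suffice to show this.

**Proposition 5.2.** *Let $\ell\ge2$, $h=1/(6\sqrt\ell)$, and $t_i=\sin\arctan h^i$ for $i=1,2$. For all integers $n>k>2\ell$ there is a pair $\mathbf A,\mathbf v_1$ with $d_{\rm true}(t_1)\le2\ell$ and $d_{\rm true}(t_2)\le k$, for which every shift sequence has $M(t_1)>k-\ell$ or $M(t_2)>n-\ell$.*

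*Proof.* For $p\equiv\sum_{i<n}c_iz^i$ modulo $z^n-1$, define the model

$$
\mathcal N(p)^2=|c_0+c_{2\ell}/4+c_k|^2+h^2|c_{2\ell}/4|^2+h^4|c_k|^2+\sum_{i\ne0,2\ell,k}|c_i|^2.
$$

Let $\mathbf B$ represent multiplication by $z$ and let $\mathbf w$ represent $1$. The polynomials $p_1=1-4z^{2\ell}$ and $p_2=1-z^k$ have $\mathcal N(p_i)=h^i$, which gives the bounds on $d_{\rm true}$.

Suppose that both conclusions about $M$ fail. Then there are polynomials $q_i=\phi_i\Phi_{M(t_i)}$ with $\deg\phi_i<\ell$, $q_i(0)=1$, $\mathcal N(q_i)\le h^i$, $\deg q_1<k$, and $\deg q_2<n$. The coefficient vector of $q_1-p_1$ has norm at most $4h$. On the circle $|z|=\rho=2^{-1/(2\ell)}$, therefore,

$$
|q_1-p_1|\le4h(1-\rho^2)^{-1/2}\le4h\sqrt{2\ell}<1\le|p_1|.
$$

By Rouché's theorem, $q_1$ has $2\ell$ zeros inside this circle. At least $\ell+1$ of them are shifts, and hence zeros of $q_2$. Jensen's formula shows that the root mean square of $q_2$ on the unit circle exceeds $\rho^{-\ell}=\sqrt2$. But $\mathcal N(q_2)\le h^2$ and $h\le1/4$ force the coefficients of $q_2$ to satisfy $\sum_{i\ge1}|c_i|^2\le1$. This contradicts Parseval's identity. □

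Taking $n\gg k\gg\ell$ makes $\max_iM(t_i)/d_{\rm true}(t_i)$ arbitrarily large for every shift sequence.

## Conclusions.

For shifts that do not depend on the tolerance, the cost of polynomial restarting depends on what the iteration is asked to follow:

- for the envelope of the bounds in [2], in ideal, spectral set, or pseudospectral form, the optimal worst-case factor in the degree is $4$, or $e$ with randomization;
- for the true convergence curve of a normal matrix with one good eigenvalue, an algebraic factor in the gap suffices;
- for the true convergence curve of a general matrix, no constant factor in the degree suffices.

These results are consistent with the asymptotic theory of [2], which concerns one fixed set $\Omega_b$. Our upper bounds assert the existence of good shifts and do not provide an inexpensive way to find them. In the lower bound the constants depend severely on $\theta$ and $\sigma$, and the good eigenvalue is nearly surrounded by bad ones. We do not know the optimal factor when the good eigenvalue is required to lie outside the numerical range of $\mathbf B$.
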